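# Strong Substitutes: Smoothed Bids, and Faster Algorithms for Auctions with Little Negative Weight or Few Goods per Bid

Claude

*Autonomous unpublished manuscript*

**Abstract** We give two exact algorithms for competitive equilibrium prices in the Strong Substitutes Product-Mix Auction. The first solves a valid list of bids with total negative weight $W_-$, on $n$ goods with values at most $M$, through $O((1+W_-)\log(2nM))$ entropy-regularized transportation problems, and needs no submodular minimization. For a list of size $N$ with quasi-polynomially bounded numbers, its expected time is $(1+W_-)N^{1+o(1)}$. The second allows any number of negative bids of any weight, provided each bid names a bounded number of goods. For $m$ bids it uses $\tilde O(\sqrt n\,m+n^{2.872})$ arithmetic operations. The same bound holds for minimizing a submodular polynomial of bounded degree with $m$ terms. Both algorithms extend, with randomization, to equilibrium allocations. They rest on the fact that averaging demand over random prices preserves validity, and can be done bid by bid.

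**Keywords** Competitive equilibrium · Strong substitutes · Product-Mix auction · DC programming · Network flows · Submodular minimization

## 1 Introduction

A Strong Substitutes Product-Mix Auction (SSPMA) in which all bids are positive is a network flow problem, and can be solved in almost linear time. Negative bids let the language express every strong substitutes valuation, but they destroy the network structure. To our knowledge, the best running time for lists with negative bids comes from cutting-plane methods, which use the list only as a demand oracle.

We improve on these methods in two settings: when the total weight of the negative bids is small, and when each bid compares only a few goods. In the first setting, the auction can be solved almost as fast as if it had no negative bids. In the second, we improve the cutting-plane bound by a polynomial factor, however many negative bids there are.

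### 1.1 Computing equilibria in the SSPMA

The auction is due to Klemperer (2010). A bid states a value for each good and an integer weight. It demands that many units of a good on which its surplus is greatest. Bids with negative weight cancel the demand of other bids, and a list is *valid* if its net demand comes from a valuation.

Baldwin et al. (2019) find prices and allocations by repeated submodular minimization. They ask whether the bid language can be used to speed up that subroutine. Cutting-plane methods need $\tilde O(n)$ evaluations of aggregate demand and $\tilde O(n^3)$ further operations (Lee et al., 2015; Jiang et al., 2020; Paes Leme and Wong, 2020). For a list of size $N$ this gives the benchmark

$$\tilde O(nN+n^3). \tag{1}$$

Baldwin, Bichler, Fichtl and Klemperer (2021), our starting point, bring network flows back into the problem. They show that aggregate demand is the Minkowski difference of the demands in a positive and a negative auction, and propose a DC (difference of convex functions) algorithm. It picks a bundle $s$ demanded in the negative auction, finds prices at which the positive auction demands the supply $t$ plus $s$, and repeats.

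That algorithm is fast in their experiments, especially with few negative bids. However, their bound for $k$ negative bids is $O\big(\binom{n+k}{n}\big)$ iterations. The algorithm also needs submodular minimization to escape from prices at which it stalls.

**Example 1.** Take the positive unit bids $(2,2)$, $(1,0)$, $(0,1)$ and the negative unit bid $(1,1)$, as in Figure 3 of Baldwin et al. (2021). Let $t=(2,0)$ and $p=(1,1)$. The bundles demanded at $p$ are $(1,0)$, $(0,1)$ and $(1,1)$, so $p$ is not an equilibrium price. Yet the negative auction demands $s=(0,1)$ at $p$, and the positive auction demands $t+s=(2,1)$. The iteration can therefore stall, because the two auctions have broken their ties inconsistently.

Lists in which each bid names at most $d$ goods include the minimization of submodular polynomials of degree $d$. For $d\le3$ that problem reduces to a minimum cut (Billionnet and Minoux, 1985). For $d=4$ not every such polynomial has a cut representation (Živný et al., 2009). Axiotis et al. (2021) use maximum flows to minimize sums of small submodular terms. Their method requires each term to be submodular, whereas here only the sum is.

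### 1.2 Our Contribution

We average demand over randomly perturbed prices. The perturbation is common to all bids, so ties are broken consistently and validity is preserved. Expectation is linear, so the average can be computed separately for each bid, to high accuracy and without sampling.

With Gumbel perturbations, every bid becomes a logit buyer. We prove that the DC iteration on these bids finds an exact equilibrium price of the original auction in $O((1+W_-)\log(2nM))$ steps (Theorem 1). For $k$ negative bids of unit weight, the dependence on $k$ thus falls from $\binom{n+k}{n}$ to linear. With quasi-polynomially bounded numbers, each step takes almost linear time. If the list stays valid when its negative weights grow by a constant factor, logarithmically many steps suffice.

With Gaussian perturbations whose covariance adapts to the bids, we obtain a path-following method with $\tilde O(\sqrt n)$ iterations. When each bid names a bounded number of goods, it improves both terms of (1) (Theorem 2). To our knowledge, it gives the first subcubic weakly polynomial bound for sparse submodular polynomials of any fixed degree $d\ge4$ (Corollary 1). Theorem 3 extends both algorithms to allocations.

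Several ingredients are known.

- The logit formula is classical (McFadden, 1974).
- Faust et al. (2023) view the DC algorithm as a Bregman proximal method. We use the analysis of such methods by Chen and Teboulle (1993) and Lu et al. (2018), with restarts as in Roulet and d'Aspremont (2020).
- The Gaussian objective is that of variational inference (Opper and Archambeau, 2009; Challis and Barber, 2013), and our update is a natural-gradient step (compare Khan and Lin, 2017).
- Bubeck et al. (2019) and Chakrabarty et al. (2023) use isotropic Gaussian smoothing, with iteration counts polynomial in the inverse accuracy. Lee and Sidford (2014) obtain $\tilde O(\sqrt n)$ iterations for explicit linear programs of rank $n$.

We do not improve (1) for all valid lists. The case of large negative weight together with bids on many goods remains open.

### 1.3 Outline

Section 2 describes the bid language and its smoothing. Section 3 reduces exact pricing to approximate minimization. Section 4 gives the algorithms, and Section 5 concludes. Proofs are in the Appendix.

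## 2 The SSPMA Bid Language

### 2.1 Formal description

The goods are $1,\dots,n$. Good $0$ stands for rejection. A *bid* $b$ has values $b_0,\dots,b_n\in\{0,\dots,M\}\cup\{-\infty\}$, not all infinite, and a nonzero integer weight $w_b$. We take $M\ge1$. The bid *names* the goods on which its value is finite.

Baldwin et al. (2021) have $b_0=0$ and all values finite. We allow $-\infty$ so that a bid can omit goods. Omitting a good differs from valuing it at zero when prices are negative.

For a list $\mathcal B$ of $m$ bids, let $\mathcal B_+$ and $\mathcal B_-$ be the positive and negative bids. Put $W_\pm=\sum_{b\in\mathcal B_\pm}|w_b|$ and $U=W_++W_-$. The *size* $N$ is $n$ plus the number of finite values in the list. The notation $\tilde O$ hides factors polynomial in $\log(2nUM)$.

The indirect utility at $p\in\mathbb R^{n+1}$ is

$$u(p)=\sum_{b\in\mathcal B}w_b\max_i\,(b_i-p_i).$$

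The list is *valid* if $u$ is convex on $\mathbb R^{n+1}$ (Baldwin et al., 2019). The bundles demanded at $p$ are then the integer points of $K(p)=-\partial u(p)$.

Let $T_b(p)$ be the set of goods maximizing $b_i-p_i$. The directional derivative of $u$ is

$$u'(p;h)=-\sum_b w_b\min_{i\in T_b(p)}h_i. \tag{2}$$

This is the indirect utility of the *localization* of $\mathcal B$ at $p$, in which $b$ has value $0$ on $T_b(p)$ and names nothing else. Localization therefore preserves validity. By Lovász (1983), $K(p)$ is the base polytope of the integer submodular function $S\mapsto\sum_{b:\,T_b(p)\cap S\ne\emptyset}w_b$.

A *supply* is a vector $t\in\mathbb Z^{n+1}$, with $t_0$ chosen so that $\sum_i t_i=W_+-W_-$. Its *Lyapunov function* is

$$L(p)=u(p)+\langle t,p\rangle .$$

Adding a constant to all prices leaves $L$ unchanged, so we may normalize $p_0=0$. We measure price differences by $\operatorname{osc}(p)=\max_ip_i-\min_ip_i$.

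**Definition 1 (Equilibrium pricing problem)** Given a valid list and a supply $t$, find $p$ with $t\in K(p)$. Equivalently, minimize $L$.

We assume throughout that an equilibrium price exists. In the model of Baldwin et al. (2021) this holds whenever $t\ge0$. We write $L^*$ for the minimum of $L$, and $\operatorname{dist}(p)$ for the least value of $\operatorname{osc}(p-p^*)$ over equilibrium prices $p^*$.

### 2.2 Smoothed bids

For $\eta>0$ define

$$\Phi_\pm(p)=\sum_{b\in\mathcal B_\pm}|w_b|\,\eta\ln\sum_i e^{(b_i-p_i)/\eta},\qquad X_\pm=-\nabla\Phi_\pm .$$

In the *logit demand* $X_\pm(p)$, each bid divides its weight among goods in proportion to $e^{(b_i-p_i)/\eta}$. Let $L_\eta(p)=\Phi_+(p)-\Phi_-(p)+\langle t,p\rangle$.

**Proposition 1** *If $\mathcal B$ is valid, then $L_\eta$ is convex and $L\le L_\eta\le L+\eta U\ln(n+1)$. Moreover, $X_+(p)-X_-(p)$ is the expected demand of $\mathcal B$ at a random price.*

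For Gaussian smoothing, fix $p_0=0$ and work in $\mathbb R^n$. Let $z$ be a standard Gaussian vector and put $L^\delta(p)=\mathbb E\,L(p+\delta z)$. Let $\mathcal D$ consist of the vectors $e^i$ and $e^i-e^j$ for $i<j$. These are the possible facet normals of the locus of indifference prices (Baldwin and Klemperer, 2019). There are at most $n^2$ of them.

**Proposition 2** *If $\mathcal B$ is valid, then $L\le L^\delta\le L+2U\delta\sqrt n$, $\|\nabla L^\delta\|\le2U$ and $\|\nabla^2L^\delta\|\le2U/\delta$. Moreover,*

$$\nabla^2L^\delta(p)=\sum_{a\in\mathcal D}\rho_a(p)\,aa^\top$$

*for continuous functions $\rho_a\ge0$.*

Unmarked norms are Euclidean for vectors and spectral for matrices.

## 3 The SSPMA Pricing Problem

The following properties are familiar from discrete convex analysis (Murota, 2003). We prove them directly in Appendix A.2.

**Lemma 1** *Let $\mathcal B$ be valid.*

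1. *Some equilibrium price $p^*$ has $\operatorname{osc}(p^*)\le nM$.*
2. *Every $p$ satisfies $\operatorname{dist}(p)\le L(p)-L^*$.*
3. *From any $p$ with $L(p)<L^*+1$, an integral equilibrium price can be computed in $O(N\log N)$ operations.*

By part 3, it is enough to minimize a slightly smoothed Lyapunov function approximately. The inequality in part 2 loses no factor of $n$. This keeps the number of DC steps almost independent of the number of goods.

## 4 The Pricing Algorithms

### 4.1 A logit DC auction algorithm

Set $\eta=1/(8U(n+1))$, so that $L\le L_\eta\le L+\frac18$. Put

$$R=2N\big(M+1+\ln(48NU/\varepsilon)\big),$$

where $\varepsilon\in(0,1)$ is an inverse polynomial in $NUM$ small enough that $\varepsilon R\le\frac1{16}$.

**Definition 2 (DC step)** A *DC step* from $q$ is a price $q'$ with $\operatorname{osc}(q')\le R$ and

$$\|X_+(q')-t-X_-(q)\|_1\le\varepsilon .$$

**Lemma 2** *A DC step exists from every $q$. Suppose $\operatorname{osc}(q)\le R$ and $\log(UM)\le(\log N)^{O(1)}$. Then a step can be computed in expected time $N^{1+o(1)}$, from an entropy-regularized transportation problem on the positive bids and a shortest-path computation.*

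**Algorithm 1: Logit DC auction algorithm**

1. Set $p=0$ and $\ell=2W_-+1$.
2. Repeat the following *phase* $\lceil\log_2(nM)\rceil+2$ times.
   - Starting from $p^0=p$, take $\ell$ successive DC steps $p^1,\dots,p^\ell$.
   - Replace $p$ by the one of $p^1,\dots,p^\ell$ with the smallest value of $L$.
3. Round $p$ using Lemma 1(3).

Up to the error $\varepsilon$, the smoothed excess demand after a step equals the change in the negative bids' demand:

$$X_+(q')-X_-(q')-t\approx X_-(q)-X_-(q'). \tag{3}$$

The right-hand sides telescope. Apart from these errors, the excess demands over any number of steps add up to a vector of $\ell_1$-norm at most $2W_-$. A set of goods cannot therefore remain overdemanded by a whole unit for many more than $W_-$ steps.

To turn this into a statement about prices, define the divergence

$$\Delta(p,q)=\Phi_-(p)-\Phi_-(q)+\langle X_-(q),p-q\rangle .$$

Say that $\mathcal B$ has *slack* $\theta\ge0$ if it stays valid when every negative weight is multiplied by $1+\theta$. Every valid list has slack $0$.

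**Proposition 3** *We have $0\le\Delta(p,q)\le W_-\operatorname{osc}(p-q)$. If $\mathcal B$ has slack $\theta$, $q'$ is a DC step from $q$, and $\operatorname{osc}(p-q')\le4R$, then*

$$L_\eta(q')-L_\eta(p)\le\Delta(p,q)-(1+\theta)\Delta(p,q')+\tfrac18 .$$

**Theorem 1** *Let $\mathcal B$ be valid, and let $t$ admit an equilibrium price.*

1. *Algorithm 1 returns an integral equilibrium price after $(2W_-+1)(\lceil\log_2(nM)\rceil+2)$ DC steps.*
2. *If $\mathcal B$ has a known slack $\theta\in(0,1]$, it suffices to run one phase, of length $\ell=1+\lceil\theta^{-1}\log_2(2nM(W_-+1))\rceil$.*

*If $\log(UM)\le(\log N)^{O(1)}$, the expected running times are $(1+W_-)N^{1+o(1)}$ and $\theta^{-1}N^{1+o(1)}$, respectively.*

The theorem places no limit on the number of goods that a bid names. Its first bound depends on the weight of the negative bids, and not just their number. The bound of Baldwin et al. (2021) is independent of weights, so it can be smaller when there are very few, very heavy negative bids.

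### 4.2 A path-following algorithm for bids on few goods

We now fix $p_0=0$ and set

$$\delta=\frac1{8Un},\qquad\lambda=\frac1{16n^3M^2},\qquad\Gamma=\frac{2U}\delta+\lambda,\qquad\varphi(p)=L^\delta(p)+\frac\lambda2\|p\|^2 .$$

Then $\lambda I\preceq\nabla^2\varphi\preceq\Gamma I$.

A *state* is a triple $(\mu,A,\beta)$ with $\mu\in\mathbb R^n$, $A$ invertible and $\beta>0$. It describes the random price $P=\mu+Az$. Define

$$g=\beta A^\top\mathbb E\nabla\varphi(P),\qquad H=\beta A^\top\mathbb E[\nabla^2\varphi(P)]A,\qquad\Psi=\big(\|g\|^2+\|H-I\|_F^2\big)^{1/2}.$$

When $\Psi=0$, the regularized market clears in expectation, and the covariance of prices is inversely proportional to the sensitivity of demand. The algorithm keeps $\Psi$ small while increasing $\beta$. Its parameters are

$$\kappa=8\ln\frac{12n^2\Gamma}\lambda,\qquad r=\frac1{32\kappa},\qquad\alpha=\frac1{3\kappa},\qquad\varepsilon_0=\frac r{96\kappa^2},\qquad\sigma=\frac{4U}{\lambda r}.$$

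**Algorithm 2: Gaussian path following**

1. Set $\mu=0$, $A=\sigma I$ and $\beta=1/(\lambda\sigma^2)$.
2. While $\beta<16n\Gamma^2/\lambda^2$:
   - Compute $\tilde g$ and a symmetric $\tilde H$ with $\|\tilde g-g\|^2+\|\tilde H-H\|_F^2\le\varepsilon_0^2$.
   - Replace $(\mu,A)$ by $\big(\mu-\alpha A\tilde g,\ A(I-\alpha(\tilde H-I))\big)$.
   - Multiply $\beta$ by $1+\varepsilon_0/(2\sqrt n)$.
3. Round $\mu$ using Lemma 1(3).

The difficulty is that a change in the covariance also moves expected demand. The next lemma controls this effect. It uses the fact that there are only polynomially many facet normals, although there may be exponentially many facets. For a vector $v$ and a matrix $V$, put

$$Q(v,V)=\beta\,\mathbb E\big[(v+Vz)^\top A^\top\nabla^2\varphi(P)A\,(v+Vz)\big].$$

**Lemma 3** *At any state with $\Psi\le\frac12$, we have $Q(0,V)\le\kappa\|V\|_F^2$ for every matrix $V$.*

**Lemma 4** *In Algorithm 2, $\Psi\le r$ holds initially and after every iteration.*

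Let $\omega<2.372$ be such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations (Alman et al., 2025). We count exact real arithmetic operations, including square roots and comparisons.

**Theorem 2** *Fix $d$. Let $\mathcal B$ be a valid list of $m$ bids, each naming at most $d$ of the goods $1,\dots,n$, and let $t$ admit an equilibrium price. Algorithm 2 deterministically returns an integral equilibrium price in*

$$\tilde O\big(\sqrt n\,(m+n^\omega)\big)$$

*operations. The exponent of the hidden logarithmic factor depends on $d$.*

**Corollary 1** *Fix $d$. Let $f$ be a multilinear polynomial of degree at most $d$ with $m$ integer terms, and suppose $f$ is submodular on $\{0,1\}^n$. A minimizer of $f$ can be found deterministically in $\sqrt n\,(m+n^\omega)$ operations, up to factors polylogarithmic in $n$ and the sum of the absolute coefficients.*

### 4.3 Allocations

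Now let $\mathcal B$ be the union of the lists of several bidders. An *equilibrium allocation* gives each bidder an integral bundle that she demands at an equilibrium price, with the bundles summing to $t$.

**Theorem 3** *Suppose each bidder's list is valid. Under the hypotheses of the running-time bound in Theorem 1(1), or those of Theorem 2, an equilibrium allocation can be found within the same bound, with probability at least $1-1/N$.*

We first make the allocation unique by perturbing each bidder's values. Each bidder's smoothed demand then rounds to her equilibrium bundle.

## 5 Conclusion

Smoothing repairs the inconsistent tie-breaking that stalls the DC auction algorithm. It yields a worst-case guarantee in the regime where Baldwin et al. (2021) observed that algorithm to be fast, namely little negative bidding. For bids on few goods, smoothing gives a polynomial improvement over cutting planes with no restriction on the negative bids.

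Three limitations remain. We have no improvement for lists with large negative weight, no slack, and bids on many goods. Our algorithms return some equilibrium price, which need not be the minimal one. Finally, the bounds are asymptotic, and we have not tested the algorithms experimentally.

## A Appendix: Proofs

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $\xi_0,\dots,\xi_n$ be independent standard Gumbel variables, shifted to have mean zero. Then

$$\mathbb E\max_i(b_i-p_i+\eta\xi_i)=\eta\ln\sum_ie^{(b_i-p_i)/\eta}.$$

Summing with the weights $w_b$ gives $L_\eta(p)=\mathbb E\,L(p-\eta\xi)$. So $L_\eta$ is convex, and $L_\eta\ge L$ by Jensen's inequality. Differentiating gives the statement about demand. Each smoothed maximum exceeds the true maximum by an amount in $[0,\eta\ln(n+1)]$, which gives the upper bound. The argument does not require integer weights. □

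*Proof of Proposition 2.* Every gradient of $u$ has $\ell_1$-norm at most $U$. Since $t\in K(p^*)$, also $\|t\|_1\le U$. Thus $L$ is $2U$-Lipschitz, which together with Jensen's inequality gives the first two claims. The third follows from $\nabla^2L^\delta(p)=\delta^{-1}\mathbb E[\nabla L(p+\delta z)z^\top]$.

The function $L$ is affine on each cell of a finite arrangement of hyperplanes with normals in $\mathcal D$. When a facet is crossed in the direction of its normal $a$, the gradient jumps by a multiple of $a$, because $L$ is continuous. The multiple is nonnegative, because $L$ is convex. So the distributional Hessian of $L$ is $\sum_a\nu_a\,aa^\top$ for nonnegative measures $\nu_a$ carried by the facets. Convolving with the Gaussian density gives the functions $\rho_a$. □

### A.2 Proof of Lemma 1

(1) Sort the coordinates of an equilibrium price, and suppose two consecutive ones differ by more than $M$. Vary this gap by shifting all prices above it together. While the gap is at least $M$, any bid naming a good below the gap attains its maximum on such a good. So $L$ is an affine function of the gap on $[M,\infty)$. It is minimized at an interior point, so it is constant. We can therefore reduce each of the $n$ gaps to at most $M$.

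(2) Let $p^*$ attain $\gamma=\operatorname{dist}(p)>0$. Shift it so that $h=p-p^*$ has minimum $0$ and maximum $\gamma$. For $0\le\tau<\gamma$ let $S_\tau=\{i:h_i>\tau\}$. By convexity and (2),

$$L(p)-L^*\ge L'(p^*;h)=\int_0^\gamma L'(p^*;\mathbf 1_{S_\tau})\,d\tau .$$

Each integrand is a nonnegative integer. If one were zero, then $p^*+\epsilon\mathbf 1_{S_\tau}$ would be an equilibrium price at distance $\gamma-\epsilon$ from $p$, for small $\epsilon>0$. So each integrand is at least $1$.

(3) For $\tau\in[0,1)$ put $p(\tau)_i=\lfloor p_i+\tau\rfloor$. The values are integers, so

$$\max_i(b_i-p(\tau)_i)=-\big\lfloor\min_i(p_i-b_i)+\tau\big\rfloor .$$

Since $\int_0^1\lfloor x+\tau\rfloor\,d\tau=x$, we get $L(p)=\int_0^1L(p(\tau))\,d\tau$. Applied at an equilibrium price, this shows that $L^*$ is attained at an integer point, so it is an integer.

If $L(p)<L^*+1$, some $p(\tau)$ therefore has value $L^*$. Each of the $m+n+1$ terms of $L(p(\tau))$ changes at most once as $\tau$ increases. Sorting the change points finds the best $\tau$. □

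### A.3 Proof of Lemma 2

We use the following result of Chen et al. (2022, Section 10). Consider a digraph with $E$ arcs and feasible demands. Give a nonnegative flow $y$ the cost $\sum_e(c_ey_e+c'_ey_e\ln y_e)$, with $c'_e\ge0$, and suppose all data are bounded by $\exp((\log E)^{O(1)})$. For any constant $C$, a feasible flow within $\exp(-\log^CE)$ of the least cost can be found with high probability in time $E^{1+o(1)}$.

*The transportation problem.* Round each negative bid's logit shares at $q$ to a rational probability vector on the goods it names. Do this so that the total $s$ satisfies $\|s-X_-(q)\|_1\le\varepsilon/4$. Put $F(p)=\Phi_+(p)+\langle t+s,p\rangle$. Finite values are nonnegative, so

$$\sum_{b\in\mathcal B_-}|w_b|\max_i(b_i-p_i)\ge-\langle s,p\rangle .$$

Hence $F\ge L\ge L^*$.

Take a variable $y_{bi}\ge0$ for each positive bid $b$ and each good $i$ that it names. Consider maximizing

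$$f(y)=\sum_{b,i}y_{bi}\big(b_i-\eta\ln(y_{bi}/w_b)\big)\quad\text{subject to}\quad\sum_iy_{bi}=w_b,\quad\sum_by_{bi}=t_i+s_i .$$

Any $y$ satisfying the first set of constraints has $f(y)-\sum_{b,i}p_iy_{bi}\le\Phi_+(p)$. Equality holds for the logit allocation $y(p)$. In particular, every feasible $y$ has $f(y)\le\inf F$.

Let $p_\nu$ minimize $F(p)+\frac\nu2\|p\|^2$. As $\nu\downarrow0$ the minimum tends to $\inf F$, so $F(p_\nu)\to\inf F$ and $\nu\|p_\nu\|^2\to0$. Optimality gives $X_+(p_\nu)-t-s=\nu p_\nu\to0$, and therefore $f(y(p_\nu))=F(p_\nu)+\nu\|p_\nu\|^2$. Thus any limit point $y^*$ of the allocations $y(p_\nu)$ is feasible and optimal.

*Recovering prices.* Put $\zeta=\varepsilon/(24N)$. The function $f$ is $(\eta/U)$-strongly concave on the feasible set. The result quoted above therefore gives a feasible $y$ with $\|y-y^*\|_\infty\le\zeta$. Consider the following system in unknowns $p_i$ and $\pi_b$:

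$$y_{bi}-2\zeta\le w_b\,e^{(b_i-p_i-\pi_b)/\eta}\le y_{bi}+2\zeta .$$

We drop the lower bound when $y_{bi}\le3\zeta$. The system is feasible, because $y^*$ is a limit of logit allocations.

Taking logarithms turns it into a system of difference constraints in $p$ and $-\pi$. Relax each constant by at most $\eta\zeta/(4U)$ so that it lies on a common rational grid. The constants have absolute value at most $M+1+\ln(2U/\zeta)$, and there are at most $2N$ unknowns. One shortest-path computation (Bernstein et al., 2022) gives a solution with $\operatorname{osc}(p)\le R$.

For this solution, each number $w_be^{(b_i-p_i-\pi_b)/\eta}$ is within $3\zeta$ of $y_{bi}$. Rescaling each bid's numbers to sum to $w_b$ produces $y(p)$, and changes them by at most $3N\zeta$ in total. Hence

$$\|X_+(p)-t-X_-(q)\|_1\le6N\zeta+\varepsilon/4=\varepsilon/2 .$$

Taking $y=y^*$ proves existence without any bound on the data. The margin $\varepsilon/2$ lets us check the output numerically, and repeat the computation if a randomized subroutine fails. □

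### A.4 Proofs of Proposition 3 and Theorem 1

*Proof of Proposition 3.* Convexity of $\Phi_-$ gives $\Delta\ge0$. The upper bound is the sum of

$$\Phi_-(p)-\Phi_-(q)\le W_-\max_i(q_i-p_i)\quad\text{and}\quad\langle X_-(q),p-q\rangle\le W_-\max_i(p_i-q_i).$$

Put $e=X_+(q')-t-X_-(q)$. Its coordinates sum to zero, so $|\langle e,p-q'\rangle|\le2\varepsilon R\le\frac18$. Also $\nabla L_\eta(q')=X_-(q')-X_-(q)-e$.

The proof of Proposition 1, applied with the scaled negative weights, shows that $L_\eta-\theta\Phi_-$ is convex. Therefore

$$L_\eta(q')-L_\eta(p)\le\langle\nabla L_\eta(q'),q'-p\rangle-\theta\Delta(p,q')\le\langle X_-(q)-X_-(q'),p-q'\rangle-\theta\Delta(p,q')+\tfrac18 .$$

Expanding the definition of $\Delta$ gives

$$\langle X_-(q)-X_-(q'),p-q'\rangle=\Delta(p,q)-\Delta(p,q')-\Delta(q',q).$$

The claim follows because $\Delta(q',q)\ge0$. □

*Proof of Theorem 1.* Consider a phase, and let $p^*$ be an equilibrium price nearest to $p^0$. All iterates have oscillation at most $R$, and $nM\le R$. By Lemma 1(1), $\operatorname{osc}(p^*-p^0)\le2R$, so $\operatorname{osc}(p^*-p^k)\le4R$ for every $k$. Proposition 3 and the bounds $L\le L_\eta\le L+\frac18$ give

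$$L(p^{k+1})-L^*\le\Delta(p^*,p^k)-(1+\theta)\Delta(p^*,p^{k+1})+\tfrac14 . \tag{4}$$

(1) Take $\theta=0$ and average (4) over the phase. By Lemma 1(2), its output $p$ satisfies

$$\operatorname{dist}(p)\le L(p)-L^*\le\frac{W_-}\ell\operatorname{dist}(p^0)+\tfrac14\le\tfrac12\operatorname{dist}(p^0)+\tfrac14 .$$

Initially $\operatorname{dist}(0)\le nM$. After $j$ phases we therefore have $L(p)-L^*\le2^{-j}nM+\frac12$. At the end this is at most $\frac34$, and Lemma 1(3) applies.

(2) Multiply (4) by $(1+\theta)^k$ and sum over $0\le k<\ell$. The divergences telescope, so the best iterate satisfies

$$L(p)-L^*\le\tfrac14+\frac{W_-\,nM}{(1+\theta)^{\ell-1}}\le\tfrac34 .$$

Here we used $(1+\theta)^{1/\theta}\ge2$. Again Lemma 1(3) applies.

The running times follow from Lemma 2. □

### A.5 Proofs of Lemmas 3 and 4

If $\Psi\le\frac12$, then $\frac12I\preceq H\preceq\frac32I$. Since $\lambda I\preceq\nabla^2\varphi\preceq\Gamma I$, this implies

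$$\beta\|A\|^2\le2/\lambda,\qquad\|A^{-1}\|^2\le2\beta\Gamma . \tag{5}$$

*Proof of Lemma 3.* Add $\lambda$ to each coefficient $\rho_{e^i}$ of Proposition 2. Then $\nabla^2\varphi=\sum_a\rho_a\,aa^\top$ with $0\le\rho_a\le\Gamma$. With $c_a=\sqrt\beta A^\top a$ we have

$$H=\sum_a\mathbb E[\rho_a(P)]\,c_ac_a^\top,\qquad Q(0,V)=\sum_a\mathbb E\big[\rho_a(P)(c_a^\top Vz)^2\big].$$

Write $c_a^\top Vz=\|V^\top c_a\|Z$, where $Z$ is a standard normal variable depending on $a$. Then

$$\mathbb E\big[Z^2\mathbf 1_{Z^2>\kappa/2}\big]\le e^{-\kappa/8}\,\mathbb E\big[Z^2e^{Z^2/4}\big]\le3e^{-\kappa/8}=\frac\lambda{4n^2\Gamma}.$$

Split each expectation according to whether $Z^2\le\kappa/2$. This gives

$$Q(0,V)\le\frac\kappa2\operatorname{tr}(V^\top HV)+\frac\lambda{4n^2}\sum_a\|V^\top c_a\|^2 .$$

By (5), $\|c_a\|^2\le4/\lambda$. There are at most $n^2$ terms, so the right-hand side is at most $(\frac34\kappa+1)\|V\|_F^2$. This suffices, since $\kappa\ge16$. □

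*Proof of Lemma 4.* We use Gaussian integration by parts in the form $\mathbb E[\nabla\varphi(P)z^\top]=\mathbb E[\nabla^2\varphi(P)]A$. Pairs $(v,V)$ carry the norm $(\|v\|^2+\|V\|_F^2)^{1/2}$.

*The initial state.* Here

$$g=\frac{\mathbb E\nabla L^\delta(\sigma z)}{\lambda\sigma},\qquad H-I=\frac{\mathbb E[\nabla L^\delta(\sigma z)z^\top]}{\lambda\sigma}.$$

Both $\|g\|$ and $\|H-I\|_F$ are at most $2U/(\lambda\sigma)=r/2$, the second by Bessel's inequality. So $\Psi\le r$.

*A local objective.* Fix a state with $\Psi\le r$. For $x\in\mathbb R^n$ and a symmetric positive definite $C$, define

$$F(x,C)=\beta\,\mathbb E\,\varphi\big(\mu+A(x+Cz)\big)-\ln\det C .$$

Let $g',H',\Psi',Q'$ denote the quantities at the state $(\mu+Ax,AC,\beta)$. Then

$$\nabla_xF=C^{-1}g',\qquad\nabla_CF=\tfrac12\big(C^{-1}(H'-I)+(H'-I)C^{-1}\big).$$

In particular $\nabla F(0,I)=(g,H-I)$. In an eigenbasis of $C$, each entry of $g'$ or $H'-I$ is multiplied in these formulas by at least $1/\|C\|$. Hence

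$$\Psi'\le\|C\|\,\|\nabla F(x,C)\| . \tag{6}$$

*Its curvature.* Suppose $\Psi'\le\frac12$ and $\|C-I\|\le\frac1{10}$. The second derivative of $F$ in a direction $(v,V)$, with $V$ symmetric, is $Q'(v',V')+T$, where

$$v'=C^{-1}v,\qquad V'=C^{-1}V,\qquad T=\operatorname{tr}(C^{-1}VC^{-1}V).$$

We have $\|V\|_F^2/1.21\le T\le\|V\|_F^2/0.81$. The form $Q'$ is positive semidefinite, and $Q'(v',0)=v'^\top H'v'$. Lemma 3 therefore gives

$$Q'(v',V')\le3\|v'\|^2+2\kappa\|V'\|_F^2,\qquad\tfrac12\|v'\|^2\le2Q'(v',V')+2\kappa\|V'\|_F^2 .$$

The first inequality bounds the second derivative by $3.8\|v\|^2+(2.5\kappa+1.3)\|V\|_F^2$. The second gives

$$\|v\|^2+\|V\|_F^2\le4.9\,Q'(v',V')+(7.3\kappa+1.3)\,T .$$

Since $\kappa\ge16$, we conclude that

$$\frac1{8\kappa}I\preceq\nabla^2F(x,C)\preceq3\kappa I . \tag{7}$$

*The step.* Write $(\tilde g,\tilde H-I)=\nabla F(0,I)+e$, so that $\|e\|\le\varepsilon_0$. For $0\le\tau\le\alpha$ let

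$$(x_\tau,C_\tau)=(0,I)-\tau(\tilde g,\tilde H-I),$$

and let $\Psi_\tau$ be the corresponding value of $\Psi'$. Then $\|C_\tau-I\|\le2r\tau\le\frac1{10}$.

Suppose that $\Psi'\le\frac12$ along the segment up to $\tau$, and let $J$ be the average Hessian of $F$ on that part of the segment. Then $\nabla F(x_\tau,C_\tau)=(I-\tau J)\nabla F(0,I)-\tau Je$. By (7),

$$\|\nabla F(x_\tau,C_\tau)\|\le\Big(1-\frac\tau{8\kappa}\Big)r+3\kappa\tau\varepsilon_0=\Big(1-\frac{3\tau}{32\kappa}\Big)r .$$

By (6), and since $2r=2/(32\kappa)$,

$$\Psi_\tau\le\Big(1-\frac\tau{32\kappa}\Big)r .$$

By continuity, $\Psi_\tau$ never reaches $\frac12$, so this bound holds on all of $[0,\alpha]$. At $\tau=\alpha$ it reads $\Psi_\alpha\le r-\varepsilon_0$.

*Increasing $\beta$.* Put $\gamma=\varepsilon_0/(2\sqrt n)$. Multiplying $\beta$ by $1+\gamma$ replaces $(g,H-I)$ by $(1+\gamma)(g,H-I)+\gamma(0,I)$. This raises $\Psi$ by at most $\gamma(r+\sqrt n)\le\varepsilon_0$. □

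### A.6 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* At termination, Lemma 4 and (5) give

$$\|\mathbb E\nabla\varphi(P)\|\le\sqrt{2\Gamma/\beta},\qquad\mathbb E\|P-\mu\|\le\sqrt{2n/(\beta\lambda)} . \tag{8}$$

The gradient of $\varphi$ is $\Gamma$-Lipschitz and $\Gamma\ge\lambda$. So $\|\nabla\varphi(\mu)\|\le2\Gamma\sqrt{2n/(\beta\lambda)}$. By strong convexity,

$$\varphi(\mu)-\min\varphi\le\frac{4n\Gamma^2}{\beta\lambda^2}\le\tfrac14 .$$

Take $p^*$ as in Lemma 1(1), with $p_0^*=0$. Proposition 2 gives

$$L(\mu)\le\varphi(\mu)\le\varphi(p^*)+\tfrac14\le L^*+\tfrac14+\tfrac1{32}+\tfrac14 .$$

Rounding therefore yields an equilibrium price. The number of iterations is $O(\sqrt n\,\kappa^3\log(2nUM))=\tilde O(\sqrt n)$.

It remains to compute $\tilde g$ and $\tilde H$. Let $Y$ be Gaussian with mean $\mu$ and covariance $\Sigma=AA^\top+\delta^2I$. We need the gradient and Hessian of $\mu\mapsto\mathbb E\,L(Y)$. Apart from the supply term, both are sums over bids.

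Fix a bid $b$. Let $u_b(p)=\max_i(b_i-p_i)$, and let $S$ be the set of goods other than $0$ that $b$ names. Write $Y_S=\mu_S+Bz_S$, where $BB^\top=\Sigma_{SS}$ and $z_S$ is a standard Gaussian vector in dimension at most $d$. Per unit of weight, the bid's contributions are

$$\mathbb E\nabla u_b(Y)\qquad\text{and}\qquad\mathbb E[\nabla u_b(Y)z_S^\top]B^{-1},$$

and $\|B^{-1}\|\le1/\delta$. The gradient $\nabla u_b$ is constant on each of at most $d+1$ polyhedra, each with at most $d$ facets. So it suffices to find the Gaussian measure and first moments of these polyhedra.

To obtain accuracy $\epsilon$, first intersect the polyhedron with a cube of half-width $O(\sqrt{\log(1/\epsilon)})$. Next replace the Gaussian density by its Taylor polynomial of degree $O(\log(1/\epsilon))$. Finally triangulate, and integrate the polynomials exactly. For fixed $d$ this takes a number of operations polynomial in $\log(1/\epsilon)$.

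By (5) and the bound on $\beta$, errors in these integrals are amplified by at most a polynomial in $nUM$. An inverse polynomial $\epsilon$ is therefore enough. The rest of an iteration consists of a constant number of $n\times n$ matrix products. Each iteration thus costs $\tilde O(m+n^\omega)$. □

*Proof of Corollary 1.* Drop the constant term, and write $f(x)=\sum_Tc_T\prod_{i\in T}x_i$. Put $C=1+\sum_T|c_T|$.

For each term, place a bid of weight $-c_T$ that has value $0$ on $T$ and names nothing else. For each $i\ge1$, set $t_i=C$ and place two bids of weight $C$ naming only goods $0$ and $i$, with $(b_0,b_i)=(0,0)$ and $(0,1)$. With $p_0=0$,

$$L(p)=\sum_Tc_T\min_{i\in T}p_i+C\sum_i\max(0,-p_i,p_i-1)+nC .$$

The first sum is the Lovász extension of $f$. It is convex because $f$ is submodular, so the list is valid. The choice of $C$ ensures that minimizers exist and lie in $[0,1]^n$. An integral minimizer of $L$ therefore minimizes $f$. Apply Theorem 2. □

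### A.7 Proof of Theorem 3

Compute an equilibrium price, and localize each bidder's list there. Let $K_j$ be bidder $j$'s demand polytope at that price. The polytope

$$\mathcal A=\Big\{(x^j)_j:\ x^j\in K_j,\ \sum_jx^j=t\Big\}$$

is nonempty. It is the intersection of two integral base polyhedra, so it is integral (Edmonds, 1970). Its integer points are equilibrium allocations. At most $N$ of its coordinates are not identically zero, and all lie in $[-U,U]$.

*Isolation.* We follow Mulmuley et al. (1987) and Klivans and Spielman (2001). For each good $i$ named by bidder $j$, draw $c^j_i$ independently and uniformly from $\{1,\dots,2UN^2\}$. Consider maximizing $\sum_j\langle c^j,x^j\rangle$ over $\mathcal A$.

As a function of a single coefficient, the maximum is convex with integer slopes in $[-U,U]$. It therefore has at most $2U$ breakpoints. Two maximizers can differ in the corresponding coordinate only at a breakpoint. By a union bound, the maximizer $x^*$ is unique with probability at least $1-1/N$. Assume that it is.

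Give each localized bid of bidder $j$ the value $c^j_i$ on each good $i$ that it names. Her indirect utility becomes $\max_{x\in K_j}\langle c^j-p,x\rangle$, so her list stays valid. Compute an equilibrium price of this new auction and localize again, obtaining polytopes $K'_j$. By linear programming duality, $x^*$ is the only point with $x^j\in K'_j$ for all $j$ and $\sum_jx^j=t$.

These operations preserve the weights, add no named goods, and keep the values polynomial in $UN$. The running-time bounds therefore still apply.

*A fractional allocation.* In the last list all finite values are $0$, and every bundle demanded by bidder $j$ lies in $K'_j$. We find points $\bar x^j\in K'_j$ with

$$\Big\|\sum_j\bar x^j-t\Big\|_1\le\tfrac34 . \tag{9}$$

In the setting of Theorem 1, take $\ell=4W_-+1$ DC steps from $0$. Let $\bar x^j$ be bidder $j$'s net logit demand, averaged over $p^1,\dots,p^\ell$. It lies in $K'_j$ by Proposition 1. Telescoping (3) bounds the left-hand side of (9) by $2W_-/\ell+\varepsilon\le\frac34$.

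In the setting of Theorem 2, run Algorithm 2. Let $\bar x^j$ be bidder $j$'s expected demand at the final random price $Y$. Now $0$ is an equilibrium price, so

$$L^*+\tfrac\lambda2\|\mu\|^2\le\varphi(\mu)\le\varphi(0)+\tfrac14\le L^*+\tfrac12 .$$

With (8), this gives

$$\|\mathbb E\nabla L(Y)\|\le\sqrt{2\Gamma/\beta}+\lambda\|\mu\|\le\tfrac32\sqrt\lambda .$$

Restoring coordinate $0$, the left-hand side of (9) is at most $3\sqrt{n\lambda}\le\frac34$.

*Rounding.* The tangent cone of a base polytope at any point is generated by the vectors $e^i-e^l$ that it contains (Fujishige, 2005). So $\bar x^j-x^{*j}$ is the net inflow of a nonnegative flow on arcs $l\to i$ whose directions are feasible at $x^{*j}$. Cancel cycles so that each bidder's flow is acyclic.

Suppose the union of these flows contained a simple directed cycle. The cycle would use arcs of at least two bidders. Moving each bidder slightly along her own arcs of the cycle would keep her in $K'_j$ and preserve the total $t$. It would also change some bidder's bundle. This contradicts the uniqueness of $x^*$.

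The union is therefore acyclic. By (9), it decomposes into paths of total value at most $\frac38$. Each path changes any coordinate $x^j_i$ by at most its own value. Hence $|\bar x^j_i-x^{*j}_i|\le\frac38$. Computing $\bar x$ to accuracy $\frac1{16}$ and rounding to the nearest integers gives $x^*$. □
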